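\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\title{Switched efforts in dynamic signalling:\\ patient senders and an exact condition for linear costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Poisson signalling game of Heinsalu (2017), a high-cost sender may exert effort while a low-cost sender exerts none. Such switched effort equilibria were known to exist under six joint conditions on the primitives. This paper shows that patience alone is enough, provided that marginal costs are positive and Lipschitz and that effort cannot stop the signals entirely. Efforts can then be switched at any prior at which the benefit of reputation has positive slope.

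For linear costs, a closed-form condition is necessary and sufficient for switched efforts to be possible at some minimal signal rate. If it fails, no pure Markov equilibrium has switched efforts at any such rate. If it holds, the reversal can be almost complete at every small positive rate.
\end{abstract}

\section{Introduction}

A sender who signals over time may be watched closely in some periods and ignored in others. Take the politician of \citet{heinsalu2017}, who is honest or corrupt and whose costly effort makes scandals rarer. Suppose a scandal today would put him under scrutiny, during which he must keep working to protect his name. This prospect is worse for the corrupt type, who finds effort more expensive. The corrupt type may therefore work to prevent the scandal while the honest type does not. Voters who understand this read the scandal as good news.

Heinsalu calls such an outcome a \emph{switched effort equilibrium} and proves that one exists under six joint conditions. These keep the high-cost type idle under scrutiny, so he must have little to lose there. They leave open whether switched efforts are confined to special parameter values, and what rules them out. The present paper lets the high-cost type work under scrutiny and obtains three results.

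First, switched efforts are a general possibility for patient senders (Theorem~\ref{thm:patient}). Suppose that marginal costs are positive and Lipschitz, and that scandals occur at a positive rate even under full effort. Then for any benefit function, and any prior at which it has positive slope, efforts can be switched at that prior whenever the discount rate is small enough. No inequality has to link the size of the benefit to the costs or to the noise.

Second, for linear costs the boundary of the phenomenon is found exactly (Theorem~\ref{thm:exact}). Let $\tau$ be the discount rate divided by the informativeness of effort, and $\rho$ the ratio of the low cost to the high. Switched efforts are possible for some minimal scandal rate if and only if
\[
\tau<1\quad\text{and}\quad
\frac{\text{range of the flow benefit}}{\text{high marginal cost}}>1+\tau-\frac{(1-\tau^2)(1-\rho)}{1-\rho^{1+\tau}}.
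\]
Necessity covers all pure Markov equilibria and all minimal rates. Sufficiency holds for all small positive minimal rates.

Third, with linear costs and any positive minimal rate, the reversal can be placed at any prior, and the effort gap need not vanish as the sender becomes patient (Prop.~\ref{prop:size}).

\subsection{Literature}

In \citet{spence1973}, single crossing makes the low-cost type signal more. \citet{feltovich2002} obtain effort that is not monotone in type by adding a third type and exogenous information. The closest work is \citet{heinsalu2017}, whose Props.~2, 3 and 6 (numbered as in the arXiv version) appear to be the only earlier existence results for switched efforts in the game studied here. The model comes from that paper. So do the use of scrutiny as a threat and the device of placing a short switched phase next to a pooling state. The new elements are the design of the scrutiny phase and the sharp bound on the low-cost type's rent.

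Dynamic noisy signalling is also studied by \citet{heinsalu2018} and \citet{dilme2019}, who focus on the timing and the efficiency of effort. \citet{starkov2022} characterises dynamic signalling with observed actions. Poisson news drives reputation in \citet{board2013} and in \citet{sun2024}, where the good type suppresses inconclusive bad news more actively than the bad type.

Two techniques are borrowed. Payoffs are bounded by showing that a point beyond a candidate frontier would drift away without limit, in the manner of \citet{sannikov2007} and \citet{faingold2011}. A mixture of two regimes is replaced by fast alternation between them, as in the theory of relaxed controls \citep{warga1972}.

\section{Setup}

A sender privately knows his type $\theta\in\{G,B\}$. The market's belief is recorded as the log likelihood ratio $l$ of $G$ to $B$, with prior $l_0\in\mathbb R$. At each $t\ge0$ the sender takes a hidden effort $e\in[0,1]$, and public signals arrive at Poisson rate
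\[
a(e)=\lambda(1-e)+d,\qquad \lambda>0,\quad d\ge0 .
\]
His flow payoff is $\beta(l)-c_\theta(e)$, discounted at rate $r>0$. The benefit $\beta$ is bounded, strictly increasing and $C^1$. Normalise $\beta(-\infty)=0$ and write $\Delta=\beta(\infty)$.

The costs are convex, strictly increasing and $C^1$, with $c_\theta(0)=0$ and $c_G'(e)<c_B'(e)$ for all $e\in[0,1]$. This includes the strong single crossing $c_G'(1)<c_B'(0)$ assumed by \citet{heinsalu2017}. Put
\[
\kappa_\theta=c_\theta'(0)/\lambda,\qquad \rho=c_G(1)/c_B(1)\in(0,1).
\]

A strategy is a pair of measurable functions $e_G^*(l),e_B^*(l)$. When the market expects it, $l$ drifts between signals and jumps to $j(l)$ at a signal, where
\begin{equation}\label{eq:bayes}
\dot l=\lambda[e_G^*(l)-e_B^*(l)],\qquad j(l)=l+\ln\frac{a(e_G^*(l))}{a(e_B^*(l))}.
\end{equation}
Here $0/0=1$, and $\pm\infty$ are absorbing. A strategy is required to generate a well defined Markov process through \eqref{eq:bayes}.

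\begin{defi}
A strategy is an \emph{equilibrium} if, from every initial $l$ and given \eqref{eq:bayes}, $e_\theta^*$ is optimal for type $\theta$ among all predictable effort processes. It is a \emph{switched effort equilibrium} if $e_B^*>e_G^*=0$ on a nonempty open subset of $\mathbb R$.
\end{defi}

Let $V_\theta(l)\in[0,\Delta/r]$ be the equilibrium value and $D_\theta(l)=V_\theta(l)-V_\theta(j(l))$ the loss from a signal. At a \emph{pooling state} both efforts are zero, the belief is frozen and $V_\theta=\beta/r$. Define
\begin{equation}\label{eq:h}
h_\theta(D)=\min_{e\in[0,1]}\{a(e)D+c_\theta(e)\}.
\end{equation}
The minimum is attained at $0$ iff $\lambda D\le c_\theta'(0)$, at $1$ iff $\lambda D\ge c_\theta'(1)$, and at an interior $e$ iff $\lambda D=c_\theta'(e)$. The following form of the Bellman equation is standard. All proofs are collected in the appendix.

\begin{lemma}\label{lem:hjb}
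Given \eqref{eq:bayes}, $e_\theta^*$ is optimal from every state, with value $V_\theta$, if and only if $V_\theta$ is bounded and measurable and the following holds along every path without signals. The function $V_\theta(l_t)$ is locally absolutely continuous, and for almost every $t$ the effort $e_\theta^*(l_t)$ attains $h_\theta(D_\theta(l_t))$ and
\begin{equation}\label{eq:hjb}
\dot V_\theta=rV_\theta-\beta+h_\theta(D_\theta).
\end{equation}
\end{lemma}

\citet{heinsalu2017} also admits stasis points, where the belief chatters between two effort pairs. The equilibria built below have none. The non-existence results remain valid if such points are admitted. There the last term of \eqref{eq:hjb} becomes an average over the two pairs, with weights common to both types, and the inequalities used survive averaging.

\section{Switched effort equilibria}

The central quantity is the \emph{rent} $W=V_G-V_B$. For $B$ to avoid a signal that $G$ accepts, the signal must raise the rent by at least the gap in marginal costs per unit of signal rate.

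\begin{lemma}\label{lem:rent}
In every equilibrium, $0\le W\le[c_B(1)-c_G(1)]/r$. In every switched effort equilibrium, $\sup W>\kappa_B-\kappa_G$. Switched efforts therefore require
\[
r<\lambda\,\frac{c_B(1)-c_G(1)}{c_B'(0)-c_G'(0)}.
\]
\end{lemma}

There is a partial converse. For $d>0$, let $\Lambda=\ln(1+\lambda/d)$, which is the longest possible jump, and let
\[
\hat e(\delta)=(1+d/\lambda)(1-\exp(-\delta)),\qquad \delta\in[0,\Lambda].
\]
If one type is expected to exert $\hat e(\delta)$ and the other $0$, the jump has length $\delta$.

Call an equilibrium a \emph{scrutiny equilibrium} on a bounded interval $[l_1,\bar l)$ if all states outside the interval are pooling and, on the interval, $e_G^*-e_B^*$ has a positive lower bound and $V_B$ is strictly increasing. By Lemma~\ref{lem:hjb}, both values are continuous on the interval.

\begin{lemma}\label{lem:attach}
Let $d>0$ and take a scrutiny equilibrium on $[l_1,\bar l)$. Let $p<l_1$ have a neighbourhood that no jump from $[l_1,\bar l)$ reaches. Suppose that some $x\in(l_1,\bar l)$ satisfies $x-p<\Lambda$ and, with $e_0=\hat e(x-p)$,
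\begin{equation}\label{eq:attach}
\lambda\left[\frac{\beta(p)}r-V_B(x)\right]=c_B'(e_0),\qquad \lambda W(x)>c_B'(e_0)-c_G'(0).
\end{equation}
Then there is an equilibrium in which, on a neighbourhood of $p$, $e_G^*=0$ and $e_B^*$ is as close to $e_0>0$ as desired.
\end{lemma}

The task is thus to design a scrutiny phase that costs $B$ a great deal and costs $G$ much less. The main result says that a patient sender can be given one.

\begin{thm}\label{thm:patient}
Let $d>0$ and $c_G'(0)>0$, and let $c_G',c_B'$ be Lipschitz. For every prior $l_0$ with $\beta'(l_0)>0$ there is $\bar r>0$ such that, for every $r<\bar r$, some equilibrium has $e_B^*>e_G^*=0$ on a neighbourhood of $l_0$.
\end{thm}

The priors covered form an open dense set for every $\beta$. By contrast, for $d>0$, conditions (b) and (f) of \citet[Prop.~6]{heinsalu2017} require $\beta$ to rise by at most $r\kappa_B$ over an interval of length $\Lambda$ containing the prior. At any fixed prior this fails for all small $r$.

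The idea of the proof is that a patient sender cares about tiny changes of belief. Expected efforts that differ by an amount of order $r$ already create incentives of order one. Scrutiny can then run in a \emph{high mode}, in which $G$ exerts full effort and $B$ almost full effort. Little is learned, so the phase can last long, and the cost difference accumulates into a large rent.

The high mode alone may fail when costs are nonlinear. Late in scrutiny a signal mainly prolongs the effort, and this may not hurt $G$ enough to keep him at full effort. The remedy is to intersperse a \emph{low mode}, in which $B$ is idle and $G$ almost idle. The modes are mixed so that the rent is run down slowly, which keeps the two types' losses from a signal close to each other.

\subsection{Linear costs}

With linear costs, the largest rent can be calculated, and Lemmas~\ref{lem:rent} and~\ref{lem:attach} meet.

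\begin{thm}\label{thm:exact}
Let $c_\theta(e)=\hat c_\theta e$ with $0<\hat c_G<\hat c_B$. Fix $\beta$, $r$ and $\lambda$, and put $\tau=r/\lambda$. The following are equivalent.
\begin{enumerate}[(a)]
\item A switched effort equilibrium exists for some $d\ge0$.
\item For every $\eta\in(0,1)$ and all sufficiently small $d>0$, some equilibrium has $e_G^*=0$ and $e_B^*>1-\eta$ on a nonempty open set.
\item The primitives satisfy
\begin{equation}\label{eq:exact}
\tau<1\qquad\text{and}\qquad\frac{\Delta}{\hat c_B}>1+\tau-\frac{(1-\tau^2)(1-\rho)}{1-\rho^{1+\tau}}.
\end{equation}
\end{enumerate}
\end{thm}

The benefit function enters only through its range. For $\tau<1$ the threshold in \eqref{eq:exact} lies between $\tau+\tau^2$ and $2\tau$, which are its limits as $\rho\to0$ and $\rho\to1$. The rent is greatest when scrutiny resembles a probation at a very high belief, during which a signal is ruinous. Type $G$ works throughout, and $B$ works once his continuation value makes it worthwhile.

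For comparison, consider \citet[Prop.~3]{heinsalu2017}, which takes $d=0$. With linear costs its hypotheses imply
\begin{equation}\label{eq:old}
1+\tau-(1-\tau^2)(1-\rho)<\Delta/\hat c_B\le1+\tau .
\end{equation}
The upper bound is its condition (b). The lower bound follows because its conditions (c) and (e) give $W(l_1)>\kappa_B-\kappa_G$, while in that equilibrium
\[
W(l_1)=\int_0^\infty[\exp(-rt)-\exp(-(r+\lambda)t)]\,\beta(l_1+\lambda t)\,dt-\frac{\hat c_G}r<\frac{\lambda\Delta}{r(r+\lambda)}-\frac{\hat c_G}r.
\]
The window \eqref{eq:old} closes as the types become similar. For $\tau=0.1$ and $\rho=0.9$ it is $1.001<\Delta/\hat c_B\le1.1$. Theorem~\ref{thm:exact} gives switched efforts at small positive $d$ whenever $\Delta/\hat c_B\ge0.196$, and excludes them at every $d$ when $\Delta/\hat c_B\le0.195$.

\subsection{Size of the reversal}

In the equilibrium that proves Theorem~\ref{thm:patient}, the effort of $B$ at the prior is of order $r$. Theorem~\ref{thm:exact} gives a large reversal, but needs a small $d$ and does not prescribe where the reversal occurs. With linear costs, a gap that is independent of $r$ is available at every prior and every $d>0$.

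\begin{prop}\label{prop:size}
Let costs be linear, $d>0$ and $l_0\in\mathbb R$. There are $\underline e>0$ and $\bar r>0$ such that, for every $r<\bar r$, some equilibrium has $e_G^*=0$ and $e_B^*\ge\underline e$ on a neighbourhood of $l_0$, which may depend on $r$.
\end{prop}

\section{Conclusion}

Switched efforts rest on a continuation in which low cost is valuable enough. That continuation need not expose the high-cost type. It is enough that he must work for a long time to avoid exposure. Under the assumptions of Theorem~\ref{thm:patient}, every sufficiently patient sender can be made to do so. Single crossing alone then does not determine whether a scandal is good or bad news.

The constructions use $d>0$ and $c_G'(0)>0$, so they do not replace the sufficient conditions of \citet{heinsalu2017} when either quantity is zero. The exact existence region for a given $d$, and for nonlinear costs, remains open.

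\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:hjb}]
Drop the subscript $\theta$, and let $V$ be the payoff from $e^*$. Conditioning on the first signal gives, along a path without signals,
\[
V(l_t)=\int_t^\infty\exp\Big(-\int_t^s[r+a(e^*_u)]\,du\Big)\big[\beta(l_s)-c(e^*_s)+a(e^*_s)V(j(l_s))\big]ds .
\]
Hence $\dot V=rV-\beta+a(e^*)D+c(e^*)$ almost everywhere.

Now let $V$ be any bounded measurable function that is locally absolutely continuous and satisfies this equation along all such paths. Apply the change of variables formula to $\exp(-rt)V(l_t)$. It shows that a predictable effort $e$ yields the payoff
\[
V(l)+\mathbb E^e\int_0^\infty\exp(-rt)\big[a(e^*_t)D_t+c(e^*_t)-a(e_t)D_t-c(e_t)\big]dt .
\]
If $e^*$ attains \eqref{eq:h} almost always, it is therefore optimal, with value $V$. If it fails to do so on a set of times of positive measure along some path without signals, then a pointwise minimiser does strictly better from the start of that path.
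\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rent}]
Either type can copy the other's effort and obtain the same distribution of beliefs. Since $0\le c_B(e)-c_G(e)\le c_B(1)-c_G(1)$, the bounds on $W$ follow.

Start in the open set where $e_B^*>e_G^*=0$. Without signals, the belief stays there for a positive time. By copying $B$, type $G$ makes a strictly positive saving, so $W>0$ on this set. By Lemma~\ref{lem:hjb}, some $l$ in the set has $D_B(l)\ge\kappa_B$ and $D_G(l)\le\kappa_G$. Then $W(j(l))=W(l)+D_B(l)-D_G(l)>\kappa_B-\kappa_G$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:attach}]
For $(l,\zeta)$ near $(p,x)$, the function $V_B(\zeta)+c_B'(\hat e(\zeta-l))/\lambda$ is continuous, and strictly increasing in $\zeta$. By \eqref{eq:attach}, for $(l,u)$ near $(p,\beta(p)/r)$ it equals $u$ at a unique $\zeta(l,u)$ near $x$, and $\zeta(l,u)$ is continuous. With $\zeta=\zeta(l,U_B)$, consider the following system in reversed time $s$:
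\[
l'=\lambda\hat e(\zeta-l),\qquad U_\theta'=\beta(l)-rU_\theta-h_\theta\big(U_\theta-V_\theta(\zeta)\big),\quad\theta=G,B.
\]
Take a small neighbourhood of $(p,\beta(p)/r,\beta(p)/r)$. On it the right sides are continuous and bounded, and $\hat e(\zeta-l)$ is close to $e_0$. Also $\lambda[U_G-V_G(\zeta)]<c_G'(0)$ there, by \eqref{eq:attach}.

By Peano's theorem there is $s_0>0$ such that, for every $p'$ close to $p$, a solution from $(p',\beta(p')/r,\beta(p')/r)$ exists in this neighbourhood on $[0,s_0]$. Since $l'$ has a positive lower bound, $p'<p$ can be chosen so that $l(s_0)>p$.

At $l(s)$ with $0<s\le s_0$, replace the efforts by $e_G^*=0$ and $e_B^*=\hat e(\zeta-l)$, and the values by $U_\theta(s)$. By \eqref{eq:bayes}, the belief then jumps to $\zeta$ or drifts down to the pooling state $p'$, where the values match. The efforts attain \eqref{eq:h}, and \eqref{eq:hjb} holds. No other state leads into $(p',l(s_0)]$, so nothing changes elsewhere. Lemma~\ref{lem:hjb} completes the proof.
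\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:patient}]
Put $k=c_B'(1)/\lambda$, $k_G=c_G'(1)/\lambda$ and $\omega=d/(c_B(1)+dk)$. Then $0<\kappa_G<\kappa_B\le k$, $k_G<k$ and $0<\omega k<1$. Fix $\sigma$ and $K$ with
\[
\max\{k_G/k,\ \kappa_G/\kappa_B\}<\sigma<1,\qquad K>\max\{1/\omega,\ 2k/(1-\rho)\}.
\]

\emph{Step 1: units.} Let $\epsilon=r/\beta'(l_0)$ and write $l=l_0+\epsilon(y-2k)$, so that the prior is at $y=2k$. Subtract $\beta(l_0)/r-2k$ from all values. A pooling state $y$ is then worth
\[
\pi_r(y)=2k+[\beta(l_0+\epsilon(y-2k))-\beta(l_0)]/r .
\]
As $r\to0$, $\pi_r$ and its inverse converge in $C^1$ on compact sets to $\pi_0(y)=y$.

Scrutiny states will be indexed by the value $v\ge0$ of $B$. The position of state $v$ is $y(v)$, and the value of $G$ there is $g(v)$. A \emph{path} is a pair $X=(y,g)$ of Lipschitz functions on $[0,\bar v]$ with slopes in $[m,M]$ and
\[
y(0)=K,\qquad g(0)=(1-\rho)K+w,\qquad |w|\le1.
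\]
Extend paths to $v<0$ with slope $1$. The constants $\bar v>2k$ and $0<m<1<M$ are fixed in Step 3 and do not depend on $r$.

\emph{Step 2: the two modes.} Suppose a signal at $v$ costs $B$ the amount $z>0$. For $v<2k$ it is to lead to the pooling state worth $v-z$. For $v\ge2k$ it is to lead to the scrutiny state $v-z$. The fall $J$ in position and the loss $D$ of $G$ are then
\[
(J,D)=\begin{cases}
\big(y(v)-\pi_r^{-1}(v-z),\ g(v)-v+z\big),&v<2k,\\
\big(y(v)-y(v-z),\ g(v)-g(v-z)\big),&v\ge2k.
\end{cases}
\]
The high mode $H$ and the low mode $L$ determine $z$ and the efforts by
\begin{align*}
H:&\quad e_G=1,\quad e_B=1-\tfrac d\lambda(\exp(\epsilon J)-1),\quad \lambda z=c_B'(e_B),\quad z\in[\kappa_B,k];\\
L:&\quad e_B=0,\quad e_G=\hat e(\epsilon J),\quad \lambda D=c_G'(e_G),\quad z\in[\kappa_G/M,\,k_G/m].
\end{align*}
Mode $L$ is defined only for $v\ge2k$. In both modes $a(e_G)/a(e_B)=\exp(-\epsilon J)$, as \eqref{eq:bayes} requires.

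On these ranges of $z$, $J$ is positive and uniformly bounded, so the efforts lie in $[0,1]$ for small $r$. Each equation for $z$ has a root by the intermediate value theorem. Its left side increases in $z$ with slope at least $\lambda m$. Its right side has Lipschitz constant $O(r)$, because $c_\theta'$ is Lipschitz. For small $r$ the root is therefore unique and depends on the path in a Lipschitz way.

Equations \eqref{eq:bayes} and \eqref{eq:hjb} call for the slope $(y',g')=(\dot y,\dot g)/\dot v$ to equal
\begin{equation}\label{eq:F}
F_r=\frac{\big(\lambda(e_G-e_B)/\epsilon,\ \ r[g-\pi_r(y)]+a(e_G)D+c_G(e_G)\big)}{r[v-\pi_r(y)]+a(e_B)z+c_B(e_B)} .
\end{equation}
Denote this by $F_r^H$ or $F_r^L$ according to the mode. The denominator is at least $dz-O(r)$, so it has a positive lower bound. For $r=0$ define the modes by
\[
z=k,\quad F_0^H=\Big(\omega J,\ \frac{c_G(1)+dD}{c_B(1)+dk}\Big)\qquad\text{and}\qquad D=\kappa_G,\quad F_0^L=\Big(\frac Jz,\ \frac Dz\Big).
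\]
It follows that, for small $r\ge0$ and in each mode, $z$, $D$ and $F_r$ at $v$ are Lipschitz functions of $X|_{[0,v]}$ in the supremum norm, uniformly in $r$ and $v$. They are also uniformly Lipschitz in $v$ on each of $[0,2k)$ and $[2k,\bar v]$. As $r\to0$ they converge, uniformly in $v$ and $X$, to their versions at $r=0$. At $r=0$, direct calculation shows that the coordinates $(f_1,f_2)$ of $F_0$ satisfy
\begin{equation}\label{eq:linear}
f_2-\rho-(1-\rho)f_1=\mu\,[D-\rho z-(1-\rho)J],
\end{equation}
with $\mu=\omega$ in mode $H$ and $\mu=1/z$ in mode $L$.

\emph{Step 3: a reference path at $r=0$.} Define $y_\circ(0)=K$ and
\[
y_\circ'(v)=\begin{cases}\omega[y_\circ(v)-v+k],&v<2k,\\ \max\{\sigma,\ \omega[y_\circ(v)-y_\circ(v-k)]\},&v\ge2k,\end{cases}
\qquad g_\circ=\rho v+(1-\rho)y_\circ .
\]
The equation is solved successively on intervals of length $k$. Since $\omega K>1$, the function $y_\circ-v$ increases from $K$ on $[0,2k]$. Both slopes are therefore at least $\sigma$ everywhere.

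Let $S_n$ be the supremum of $y_\circ'$ on $[nk,(n+1)k)$. For $n\ge2$, $S_n\le\max\{\sigma,\omega kS_n,\omega kS_{n-1}\}$. Since $\omega k<1$, this gives $S_n\le\max\{\sigma,\omega kS_{n-1}\}$, so eventually $y_\circ'=\sigma<1$. Fix $\bar v>2k$ with $y_\circ(\bar v)<\bar v$.

On this path $D\ge\sigma z$ in both modes. By the choice of $\sigma$,
\begin{equation}\label{eq:IC}
D>k_G\ \text{ in mode }H,\qquad z<\kappa_B\ \text{ in mode }L,
\end{equation}
with a margin that is uniform in $v$. Whenever \eqref{eq:IC} holds, $z\le k$ in both modes, so the extension to $v<0$ is not used.

On the reference path, both modes also have $J\ge\sigma z$ and $D=\rho z+(1-\rho)J$. By \eqref{eq:linear}, $f_2=\rho+(1-\rho)f_1$. Moreover $f_1^L\ge\sigma$ and $y_\circ'=\max\{\sigma,f_1^H\}$. Put $\alpha(v)=1$ where $f_1^H\ge\sigma$, which includes $[0,2k)$. Elsewhere put $\alpha=(f_1^L-\sigma)/(f_1^L-f_1^H)\in[0,1)$. Then
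\[
(y_\circ',g_\circ')=\alpha F_0^H+(1-\alpha)F_0^L .
\]
On this path the coordinates of $F_0^H$ and $F_0^L$ lie in a compact subset of $(0,\infty)$ that does not depend on $m$ or $M$. Choose $0<m<1<M$ so that $(m,M)$ contains this set.

\emph{Step 4: alternation.} For $r>0$, split $[2k,\bar v)$ into finitely many half-open cells of length at most $r$. On each cell let $\alpha_r$ equal $1$ on an initial half-open segment and $0$ on the rest, so that it has the same integral over the cell as $\alpha$. Let $\alpha_r=1$ on $[0,2k)$, and let $\alpha_0=\alpha$. Then $|\int_0^v(\alpha_r-\alpha)|\le r$ for all $v$.

Write $[F]$ for $F$ with each coordinate truncated to $[m,M]$. By Step 2 and Picard iteration, for small $r\ge0$ and each $w$ there is a unique path $X^{r,w}$ with
\[
X'=\alpha_r[F_r^H]+(1-\alpha_r)[F_r^L].
\]
The reference path is $X^{0,0}$. By Gronwall's inequality, $X^{r,w}$ is Lipschitz in $w$.

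Along $X^{0,w}$, the function $[F_0^H]-[F_0^L]$ is Lipschitz on $[2k,\bar v]$, uniformly in $w$. Integration by parts shows that its integral against $\alpha_r-\alpha$ over any $[2k,v]$ is $O(r)$. Thus $\psi(v)=\sup_{[0,v]}|X^{r,w}-X^{0,w}|$ satisfies $\psi(v)\le o(1)+C\int_0^v\psi$ for a constant $C$. Hence $X^{r,w}\to X^{0,w}$ uniformly in $v$ and $w$.

Consequently there is $\bar w\in(0,1]$ such that, for $|w|\le\bar w$ and all small $r\ge0$, the truncation is inactive along $X^{r,w}$, \eqref{eq:IC} holds, and
\begin{equation}\label{eq:signs}
g-v>k\ \text{ on }[0,2k],\qquad \pi_r(y(2k))>2k,\qquad \pi_r(y(\bar v))<\bar v .
\end{equation}
The first of these uses $g_\circ-v\ge(1-\rho)K>2k$ on $[0,2k]$.

\emph{Step 5: matching both values at the end of scrutiny.} Let $E=g-\rho v-(1-\rho)\pi_r(y)$ along $X^{r,w}$. First take $r=0$ and $w=\bar w$. By \eqref{eq:linear}, $E=\bar w\exp(\omega v)$ on $[0,2k]$. For $v>2k$, $E'(v)$ is a combination of two differences $E(v)-E(v-z)$, with $0<z\le k$ and bounded nonnegative coefficients. So $N(v)=\int_0^v\max\{-E',0\}$ satisfies $N'\le CN$ for a constant $C$, and $N(0)=0$. Thus $N=0$ and $E\ge\bar w$. In the same way, $E\le-\bar w$ when $w=-\bar w$.

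By uniform convergence, for small $r>0$, $E$ is positive for $w=\bar w$ and negative for $w=-\bar w$, at every $v$.

The Poincar\'e--Miranda theorem \citep{miranda1940} states that two continuous functions on a rectangle have a common zero if the first takes opposite signs on one pair of opposite sides and the second does so on the other pair. Apply it to $\pi_r(y)-v$ and $E$ on $[2k,\bar v]\times[-\bar w,\bar w]$, using \eqref{eq:signs}. It gives $(v^*,w^*)$ with $2k<v^*<\bar v$ such that, along $X^{r,w^*}$,
\begin{equation}\label{eq:match}
g(v^*)=v^*=\pi_r(y(v^*)).
\end{equation}

\emph{Step 6: the equilibrium.} At the position $y(v)$ with $0\le v<v^*$, prescribe the efforts of mode $H$ if $\alpha_r(v)=1$ and those of mode $L$ otherwise. Assign the values $v$ to $B$ and $g(v)$ to $G$. Let all other states be pooling.

For $v<2k$, a signal leads to a position at most $\pi_r^{-1}(2k-\kappa_B)<2k<K$. This is a pooling state, bounded away from the prior. For $v\ge2k$, a signal leads to the scrutiny state $v-z$. Hence $D_B=z$ and $D_G=D$.

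By the definition of the modes and \eqref{eq:IC}, both efforts attain \eqref{eq:h}. By \eqref{eq:F}, $e_G-e_B$ has a positive lower bound and \eqref{eq:hjb} holds. By \eqref{eq:match}, the values are continuous where the drift ends. Lemma~\ref{lem:hjb} shows that this is a scrutiny equilibrium.

Finally, let $x_v=l_0+\epsilon(y(v)-2k)$ for $v\in[0,2k]$. For small $r$, $0<x_v-l_0<\Lambda$. The continuous function $\lambda(2k-v)-c_B'(\hat e(x_v-l_0))$ is positive at $v=0$ and negative at $v=2k$. At a zero, the equality in \eqref{eq:attach} holds with $p=l_0$ and $x=x_v$. The inequality holds too, because $\lambda W(x)>\lambda k=c_B'(1)$ by \eqref{eq:signs}. Lemma~\ref{lem:attach} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Here $\kappa_\theta=\hat c_\theta/\lambda$, $\kappa_G=\rho\kappa_B$ and $h_\theta(D)=dD+\lambda\min\{D,\kappa_\theta\}$. Put
\[
b=\Delta/r,\qquad q=1+\tau-\Delta/\hat c_B,
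\]
so that $b>\kappa_B$ iff $q<1$. Clearly (b) implies (a). Under (a), some state has $\kappa_B\le D_B\le V_B<b$, because $B$ pays a positive cost when starting from the switched set. Under (c), $q<1$ is immediate. So assume $q<1$ throughout.

\emph{Step 1: a benchmark.} Let $A_G(0)=A_B(0)=b$ and
\begin{equation}\label{eq:A}
A_G'=\Delta-rA_G-\hat c_G,\qquad A_B'=\Delta-rA_B-\lambda\min\{A_B,\kappa_B\},\qquad R=A_G-A_B .
\end{equation}
These describe a probation of remaining length $s$, with benefit $\Delta$, in which $G$ works and a signal leaves the sender with nothing. Note that $A_B>0$.

Always $A_G'=-\hat c_G\exp(-rs)$, and $A_B'=-\hat c_B\exp(-rs)$ while $A_B\ge\kappa_B$. If $q\le0$, then $A_B>\kappa_B$ forever. In that case put $s_2=\infty$.

If $0<q<1$, then $A_B$ reaches $\kappa_B$ at the time $s_1$ given by $\exp(-rs_1)=q$. Afterwards
\[
A_B'=-\hat c_Bq\exp(-(r+\lambda)(s-s_1)).
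\]
The ratio $A_G'/A_B'$ thus equals $\rho$ up to $s_1$ and then increases. It reaches $1$ at the time $s_2$ given by $\exp(-\lambda(s_2-s_1))=\rho$.

In both cases $R'>0$ on $[0,s_2)$, and integration gives
\[
\overline W:=R(s_2)=\frac{\hat c_B}r\left[1-\rho-\max\{q,0\}\,\frac{1-\rho^{1+\tau}}{1+\tau}\right].
\]
Since $\kappa_B-\kappa_G=\hat c_B\tau(1-\rho)/r$, condition \eqref{eq:exact} is equivalent to $\overline W>\kappa_B-\kappa_G$.

\emph{Step 2: (a) implies (c).} By Lemma~\ref{lem:rent}, it suffices to show that $W\le\overline W$ in every equilibrium and for every $d\ge0$. For $q\le0$ this is the bound in that lemma, so let $0<q<1$.

Define $\Phi$ on $[0,b]$ by $\Phi(A_B(s))=A_G(s)$ for $s\le s_2$, and $\Phi(v)=v+\overline W$ for $v\le A_B(s_2)$. By Step 1, $\Phi$ is $C^1$ and concave, with $\rho\le\Phi'\le1$, $\Phi(b)=b$ and $\Phi(v)-v\le\overline W$. With $\phi=\Phi'(v)$, it satisfies
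\begin{equation}\label{eq:Phi}
r[\Phi(v)-\phi v]-(1-\phi)\Delta\ \ge\ \lambda\big(\phi\min\{v,\kappa_B\}-\kappa_G\big)^+ .
\end{equation}
Indeed, the left side is nonnegative by concavity and $\Phi(b)=b$. For $v\ge A_B(s_2)$ it equals $\lambda(\phi\min\{v,\kappa_B\}-\kappa_G)$, by \eqref{eq:A} and $A_G'=\phi A_B'$. For $v\le A_B(s_2)$ the left side is constant and the right side is nondecreasing in $v$.

Let $\xi=V_G-\Phi(V_B)$ and $S=\sup\xi$, and suppose $S>0$. At any state put $\phi=\Phi'(V_B)$. Concavity gives
\[
D_G-\phi D_B\ge\xi(l)-\xi(j(l))\ge\xi(l)-S .
\]
The function $h_G$ is nondecreasing, with Lipschitz constant $\lambda+d$. Using this, then $\phi\kappa_B\ge\kappa_G$, and then $D_B\le V_B$,
\begin{align*}
h_G(D_G)-\phi h_B(D_B)+(\lambda+d)(S-\xi)&\ge h_G(\phi D_B)-\phi h_B(D_B)\\
&=-\lambda\big(\phi\min\{D_B,\kappa_B\}-\kappa_G\big)^+\\
&\ge-\lambda\big(\phi\min\{V_B,\kappa_B\}-\kappa_G\big)^+ .
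\end{align*}
Combine this with \eqref{eq:hjb}, \eqref{eq:Phi} and $\beta\le\Delta$. Along any path without signals, almost everywhere,
\begin{align*}
\dot\xi&=r\xi+r[\Phi(V_B)-\phi V_B]-(1-\phi)\beta+h_G(D_G)-\phi h_B(D_B)\\
&\ge(r+\lambda+d)\xi-(\lambda+d)S .
\end{align*}
Start from a state with $\xi>(\lambda+d)S/(r+\lambda+d)$. Then $\xi$ grows without bound, which is impossible. Hence $S\le0$, and $W\le\Phi(V_B)-V_B\le\overline W$.

\emph{Step 3: (c) implies (b).} Let $s_0<s_2$ solve $R(s_0)=\kappa_B-\kappa_G=(1-\rho)\kappa_B$. By Step 1, $R\le(1-\rho)(b-A_B)$, with equality while $A_B\ge\kappa_B$. If $b\ge2\kappa_B$, this gives $A_B(s_0)=b-\kappa_B$. If $b<2\kappa_B$, then $A_B(s_0)>0>b-2\kappa_B$. In either case, $s^*\in(s_0,s_2)$ close to $s_0$ satisfies
\begin{equation}\label{eq:sstar}
R(s^*)>\kappa_B-\kappa_G,\qquad b-\kappa_B<A_B(s^*)+\kappa_B<b .
\end{equation}
Fix such an $s^*$, and fix $\bar s\in(s^*,s_2)$. On $[0,\bar s]$,
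\begin{equation}\label{eq:margin}
A_B'<0,\qquad \lambda(\min\{A_B,\kappa_B\}-\kappa_G)=R'+rR>0 .
\end{equation}

For $\bar l\in\mathbb R$ and $d>0$, let $\nu=\max\{\Delta-\beta(\bar l-\lambda\bar s),\ \beta(\bar l-\Lambda),\ d\}$. This can be made arbitrarily small by taking $\bar l$ large and then any sufficiently small $d$. Starting from $(\bar l,\beta(\bar l)/r,\beta(\bar l)/r)$, consider in reversed time
\begin{align*}
l'&=-d\,(\exp(l-j)-1),\\
U_G'&=\beta(l)-rU_G-\hat c_G-dD_G,\\
U_B'&=\beta(l)-rU_B-(\lambda+d)D_B,
\end{align*}
where $j$ and $D_\theta$ are defined by
\[
\beta(j)/r=\max\{U_B-\kappa_B,\ \beta(l-\Lambda)/r\},\qquad D_\theta=U_\theta-\beta(j)/r .
\]
Let $\nu$ be small. As long as $s\le\bar s$ and $|U_\theta-A_\theta|\le\kappa_B/2$ for both types, the right sides are continuous, $l-\Lambda\le j<l$ and $-\lambda\le l'<0$. Moreover $D_B=\min\{U_B,\kappa_B\}+O(\nu)$, so the equations for $U_\theta$ differ from \eqref{eq:A} by $O(\nu)$. Peano's theorem and Gronwall's inequality give a solution on all of $[0,\bar s]$, with
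\[
U_\theta=A_\theta+O(\nu),\qquad U_\theta'=A_\theta'+O(\nu).
\]

Define $p$ by $\beta(p)/r=U_B(s^*)+\kappa_B$. By \eqref{eq:sstar}, $p$ converges to a finite limit as $\nu\to0$. Also $\beta(j)/r\le b-\kappa_B+O(\nu)$ and $\beta(l(\bar s))/r=b+O(\nu)$. So for small $\nu$,
\[
\max_{s\le\bar s}j(s)<p<l(\bar s).
\]

At $l(s)$ with $0<s\le\bar s$, prescribe $e_G^*=1$ and $e_B^*=1-\frac d\lambda(\exp(l-j)-1)\in[0,1)$, with values $U_\theta(s)$. Let all other states be pooling. These efforts produce the stated drift and the jump to the pooling state $j$.

Either $D_B=\kappa_B$, so that $B$ is indifferent, or $D_B<\kappa_B$, in which case $j=l-\Lambda$ and $e_B^*=0$. By \eqref{eq:margin}, for small $\nu$,
\[
D_G=\min\{A_B,\kappa_B\}+R+O(\nu)>\kappa_G\qquad\text{and}\qquad U_B'<0 .
\]
By Lemma~\ref{lem:hjb}, this is a scrutiny equilibrium on $[l(\bar s),\bar l)$.

Let $x=l(s^*)\in[\bar l-\lambda\bar s,\bar l]$. Take $\bar l$ large and then any sufficiently small $d$, so that $x-p<\Lambda$ and $\hat e(x-p)\ge1-\exp(p-x)>1-\eta$. The definition of $p$ and \eqref{eq:sstar} give \eqref{eq:attach}, and Lemma~\ref{lem:attach} yields (b).
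\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:size}]
Write $c_\theta(e)=\hat c_\theta e$ and $\kappa=\kappa_B$. Choose $\gamma\in(0,\Lambda/2)$ with $\beta(l_0+\gamma)-\beta(l_0-\gamma)\le\lambda\kappa/2$. Then choose $\eta\in(0,\gamma/2)$ so small that
\begin{equation}\label{eq:eta}
\exp(-\eta)-\tfrac{2d}\lambda[\exp(2\eta)-\exp(-\eta)]>\exp(-\gamma).
\end{equation}
Let $v_0=\beta(l_0-\eta)/r$, and let $r$ be so small that $r(v_0-\kappa)\ge\beta(l_0-2\eta)$.

The belief at which $B$ has value $v$ will be $L(v)$. On $[v_0-\kappa,v_0)$ put $L(v)=\beta^{-1}(rv)$. From $L(v_0)=l_0+\eta$, solve
\[
L'(v)=\frac{d\,[\exp(L(v)-L(v-\kappa))-1]}{Q(v)},\qquad Q(v)=(\lambda+d)\kappa+rv-\beta(L(v)),
\]
successively on intervals of length $\kappa$. Stop at the first $v^*$ at which $rv=\beta(L(v))$ or $L(v)=l_0+\gamma$. Up to $v^*$, $(d+\lambda/2)\kappa\le Q\le(\lambda+d)\kappa$ and $L$ is strictly increasing. Since $\beta$ is bounded, $v^*$ is finite.

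The decreasing function $n=\exp(l_0-L)$ satisfies $-n'(v)=d[n(v-\kappa)-n(v)]/Q(v)$. Integrating gives
\[
n(v_0)-n(v)\le\frac{d}{(d+\lambda/2)\kappa}\Big[\int_{v_0-\kappa}^{v_0}n-\int_{v-\kappa}^vn\Big]\le\frac d{d+\lambda/2}\,[n(v_0-\kappa)-n(v)] .
\]
This rearranges to $n(v)\ge n(v_0)-\frac{2d}\lambda[n(v_0-\kappa)-n(v_0)]$. By \eqref{eq:eta}, $L(v^*)<l_0+\gamma$. Hence $rv^*=\beta(L(v^*))$.

At $L(v)$ with $v_0\le v<v^*$, prescribe
\[
e_G^*=1,\qquad e_B^*=1-\tfrac d\lambda[\exp(L(v)-L(v-\kappa))-1]\in(0,1).
\]
Let all other states be pooling. The jump length $L(v)-L(v-\kappa)$ has a positive lower bound, and hence so does $e_G^*-e_B^*$. Under scrutiny, $v$ rises at speed $Q$ and falls by $\kappa$ at each signal. By Lemma~\ref{lem:hjb}, $V_B(L(v))=v$. Since $D_B=\kappa$, the payoff formula in the proof of that lemma shows that every effort under scrutiny is optimal for $B$.

Suppose the sender exerts full effort under scrutiny and none elsewhere. Let $P(v)$ be his expected discounted benefit and $T(v)$ his expected discounted time under scrutiny. Then $V_B=P-\hat c_BT$, and the payoff of $G$ is
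\[
V_G=P-\hat c_GT=\rho V_B+(1-\rho)P .
\]

The function $P$ is nondecreasing on $[v_0-\kappa,v^*]$. To see this, note that $P(v)=v$ at the pooling points of this interval, while $v_0\le V_B\le P\le v^*$ under scrutiny. So $P$ is correctly ordered at any two points of which at least one is pooling. For two scrutiny points, drive both processes by one Poisson clock of rate $d$. They stay ordered until one of them reaches a pooling point, and the continuation benefits are then ordered as well.

It follows that $D_G\ge\rho\kappa=\kappa_G$. Full effort is thus optimal for $G$, and the strategy is a scrutiny equilibrium. Its jumps land under scrutiny or below $l_0-\eta$.

Let $v_x=\beta(l_0)/r-\kappa$. Since $v^*\ge\beta(l_0+\eta)/r$, both $v_x-v_0$ and $v^*-v_x$ tend to infinity as $r\to0$. The speed, jump size and jump rate of $v$ are bounded independently of $r$. Starting from $v_x$, the probability of leaving scrutiny within any fixed time therefore tends to zero, so $T(v_x)\to\infty$.

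For small $r$, the state $x=L(v_x)$ thus has $W(x)=(\hat c_B-\hat c_G)T(v_x)>\kappa_B-\kappa_G$ and $\eta<x-l_0<\gamma<\Lambda$. Lemma~\ref{lem:attach} with $p=l_0$ gives the result, with $\underline e=\hat e(\eta)$.
\end{proof}

\end{document}
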